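\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\Id}{Id}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\alphahigh}{{\overline{\alpha}}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\title{A Supermartingale Proof of the Convergence Rates\\
of Stochastic Gradient Descent on Noiseless Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When the output is an exact linear function of Hilbert-valued features, stochastic gradient descent with a constant step-size converges at a polynomial rate. Berthier, Bach and Gaillard showed that the exponent is the smaller of the regularities of the optimum and of the features. We give a short proof of their theorem, for all exponents, under their weakest assumptions and with no loss in the constants. Their argument combines an a priori estimate, an interpolation inequality and a nonlinear recurrence. Ours checks that one explicit quadratic form of the error is a supermartingale, and reads the rate off that form. The same supermartingale shows that the rate holds almost surely and uniformly in time. We also shorten the proof of the matching lower bound.
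\end{abstract}

\section{Introduction}
\label{sec:intro}

In the noiseless linear model, one observes independent copies of a feature vector $X$ together with the exact output $Y=\langle\theta_*,X\rangle$. Stochastic gradient descent (SGD) then needs neither averaging nor a decreasing step-size. In infinite dimension, the covariance $\Sigma=\E[X\otimes X]$ has no spectral gap, and the speed of convergence depends on how much of $\theta_*$ and of $X$ lies along the small eigenvalues.

Berthier, Bach and Gaillard \cite{bbg} determined this speed. If $\theta_*$ and $X$ are controlled in the norm $\Vert\Sigma^{-\alpha/2}\cdot\Vert$, then SGD with step-size $\gamma$ has mean squared error $O((\gamma n)^{-\alpha})$ after $n$ steps, and its best expected risk so far is $O((\gamma n)^{-\alpha-1})$. For deterministic gradient descent, such bounds are checked one eigenvector at a time. For SGD, the sampling noise moves error from one eigenvector to another, and the proof has to control this transfer.

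\textbf{Contributions.} We show that, for $\alpha>0$, the process
\begin{equation}
\label{eq:M-intro}
M_n=\Big\langle \theta_n-\theta_*,\ \max\Big(\Sigma^{-1},\frac{\gamma n}{\alpha}\Big)^{\alpha}(\theta_n-\theta_*)\Big\rangle+\gamma R_\alpha\Vert\theta_n-\theta_*\Vert^2
\end{equation}
is a supermartingale. Here the maximum is taken eigenvalue by eigenvalue, and $R_\alpha$ is the regularity constant of the features. The verification consists in expanding a square and using $1+x\leq e^x$. Since $M_n\geq(\gamma n/\alpha)^\alpha\Vert\theta_n-\theta_*\Vert^2$, the rate follows at once, with the constant of \cite{bbg}. So do the rates in all intermediate norms.

Section~\ref{sec:general-theory} states the upper and lower bounds, which are Theorems 1--4 of \cite{bbg}. They are proved from scratch in Appendices~\ref{sec:proof-upper} and~\ref{sec:proof-lower}. Section~\ref{sec:applications} gives two further consequences of \eqref{eq:M-intro} that are not in \cite{bbg}.

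\textbf{Comparison to the existing proofs.} The proof in \cite{bbg} studies the expected squared norms $\varphi_n(\beta)=\E\Vert\Sigma^{-\beta/2}(\theta_n-\theta_*)\Vert^2$, following the pattern of Nash's argument for heat equations \cite{nash}. It has four stages:
\begin{enumerate}[label=(\roman*),noitemsep]
\item expand one step of SGD to show that $\varphi_n(\alpha)$ stays bounded;
\item prove that $\varphi_n$ is log-convex, by H\"older's inequality over the spectrum and then over the samples;
\item deduce the nonlinear recurrence $\varphi_{n+1}(0)\leq\varphi_n(0)-c\,\varphi_n(0)^{1+1/\alpha}$;
\item solve it by a convex change of variables.
\end{enumerate}
We carry out the computation of stage (i) with a different quadratic form, and stages (ii)--(iv) disappear.

We know of no other proof of the full theorem. Ghosh, Lu and Nowicki \cite{gln} obtain a variant, under different conditions on the moments and the step-size, through the same four stages. Two other works bound the risk of the last iterate. Varre, Pillaud-Vivien and Flammarion \cite{vpf} reach the rate $n^{-\alpha-1}$ for $0<\alpha<1$, with a step-size that depends on $\alpha$ and $R_\alpha$. Derezi\'nski and Dong \cite{dd} reach the rate $n^{-1}$ for $\alpha=0$, with the full step-size. Neither result contains Theorem~\ref{thm:upper} below.

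Several ingredients are borrowed. From \cite{bbg} we keep the one-step expansion, the use of the decrease of $\Vert\theta_n-\theta_*\Vert^2$ to pay for the noise, and the pigeonhole step that leads from the reconstruction error to the risk. In the lower bound we keep their comparison with the mean iterate, started at time $0$ or $1$, and replace their binomial series and Gamma function asymptotics with a dyadic sum. Cutting the spectrum at a threshold of order $1/n$ is the idea behind Schonbek's Fourier splitting method \cite{schonbek}, and potentials with time-dependent coefficients are standard in optimization \cite{bg}. What we believe to be new is the form \eqref{eq:M-intro}, which builds the moving threshold into the potential.

\section{Linear regression}
\label{sec:general-theory}

\subsection{Setting and main results}

Let $\cH$ be a real separable Hilbert space, let $\theta_*\in\cH$, and let $X,X_1,X_2,\dots$ be i.i.d.\ in $\cH$ with $\E\Vert X\Vert^2<\infty$. With outputs $Y_n=\langle\theta_*,X_n\rangle$, SGD on the square loss is the iteration
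\begin{equation}
\label{eq:sgd}
\theta_0=0\,,\qquad \theta_{n+1}=\theta_n-\gamma\langle\theta_n-\theta_*,X_{n+1}\rangle X_{n+1}\,.
\end{equation}
Write $\Sigma=\E[X\otimes X]$. The risk, or generalization error, is $\cR(\theta)=\frac12\langle\theta-\theta_*,\Sigma(\theta-\theta_*)\rangle$.

The operator $\Sigma$ has finite trace, so it has an orthonormal basis of eigenvectors $e_i$, with eigenvalues $\lambda_i\geq0$. For a non-negative function $w$, we set
\begin{equation*}
\langle x,w(\Sigma)x\rangle=\sum_i w(\lambda_i)\langle x,e_i\rangle^2\in[0,\infty]\,.
\end{equation*}
Our conventions are $0^0=1$, $0^{-\beta}=\infty$ for $\beta>0$, and $\infty\cdot0=0$. For $\beta\geq0$, the quantity $\Vert\Sigma^{-\beta/2}x\Vert^2=\langle x,\Sigma^{-\beta}x\rangle$ is then finite exactly when $x\in\Sigma^{\beta/2}(\cH)$.

Throughout the paper, we suppose that for some $R_0>0$,
\begin{equation}
\label{eq:R0}
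\E\big[\Vert X\Vert^2\langle x,X\rangle^2\big]\leq R_0\langle x,\Sigma x\rangle\quad\text{for all }x\in\cH\,,\qquad\text{and}\qquad 0<\gamma\leq\frac1{R_0}\,.
\end{equation}

\begin{thm}[upper bound, \cite{bbg}]
\label{thm:upper}
Let $\alpha\geq0$ and $0\leq R_\alpha<\infty$ be such that
\begin{enumerate}[label=(\alph*),noitemsep]
\item\label{ass:opt} (regular optimum) $\Vert\Sigma^{-\alpha/2}\theta_*\Vert<\infty$,
\item\label{ass:feat} (regular features) $\E\big[\Vert\Sigma^{-\alpha/2}X\Vert^2\langle x,X\rangle^2\big]\leq R_\alpha\langle x,\Sigma x\rangle$ for all $x\in\cH$.
\end{enumerate}
Set
\begin{equation*}
D=\Vert\Sigma^{-\alpha/2}\theta_*\Vert^2+\gamma R_\alpha\Vert\theta_*\Vert^2\,,\qquad C=\frac{\alpha^\alpha}{\gamma^\alpha}D\,,\qquad C'=2^\alpha\frac{\alpha^\alpha}{\gamma^{\alpha+1}}D\,.
\end{equation*}
Then, for every $n\geq1$,
\begin{enumerate}
\item (reconstruction error) \quad $\displaystyle\E\Vert\theta_n-\theta_*\Vert^2\leq\frac{C}{n^\alpha}$\,,
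\item (generalization error) \quad $\displaystyle\min_{0\leq k\leq n}\E[\cR(\theta_k)]\leq\frac{C'}{n^{\alpha+1}}$\,.
\end{enumerate}
\end{thm}

\begin{thm}[lower bound, \cite{bbg}]
\label{thm:lower}
Let $\theta_*\perp\ker\Sigma$ and $\alphahigh>0$. Suppose that either
\begin{enumerate}[label=(\alph*),noitemsep]
\item (irregular optimum) $\theta_*\notin\Sigma^{\alphahigh/2}(\cH)$, or
\item (irregular features) the event $\{X\notin\Sigma^{\alphahigh/2}(\cH),\ \langle\theta_*,X\rangle\neq0\}$ has positive probability.
\end{enumerate}
Then, for every $\varepsilon>0$,
\begin{enumerate}[noitemsep]
\item (reconstruction error) \quad $\E\Vert\theta_n-\theta_*\Vert^2$ is not $O(n^{-\alphahigh-\varepsilon})$,
\item (generalization error) \quad $\E[\cR(\theta_n)]$ is not $O(n^{-\alphahigh-1-\varepsilon})$.
\end{enumerate}
\end{thm}

Thus the less regular of $\theta_*$ and $X$ sets the exponent. Two remarks compare these statements with the original ones.

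\begin{remark}[assumptions and constants]
The moment conditions in \eqref{eq:R0} and in Theorem~\ref{thm:upper}\ref{ass:feat} are the weak ones of \cite[Remark 3]{bbg}. They follow from the almost sure bounds $\Vert X\Vert^2\leq R_0$ and $\Vert\Sigma^{-\alpha/2}X\Vert^2\leq R_\alpha$. The constants of \cite{bbg} have $R_\alpha/R_0$ where ours have $\gamma R_\alpha$. They coincide with ours when $\gamma=1/R_0$, and are at least as large otherwise.
\end{remark}

\begin{remark}[the kernel of $\Sigma$]
\label{rmk:kernel}
Since $\E\langle X,e_i\rangle^2=\lambda_i$, the features and the iterates are almost surely orthogonal to $\ker\Sigma$. A non-zero component of $\theta_*$ in $\ker\Sigma$ is therefore never learned. It makes the lower bound on the reconstruction error trivially true, and likewise Theorem~\ref{thm:general-lower} below for $\beta\geq0$. It has no effect on the risk, on the norms with $\beta<0$, or on condition (b) of Theorem~\ref{thm:lower}. The normalization $\theta_*\perp\ker\Sigma$ is implicit in \cite{bbg} and is needed in case (a): a non-zero $\theta_*\in\ker\Sigma$ is irregular, yet all the iterates have zero risk.
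\end{remark}

\subsection{Truncated weights and general results}

Let $\alpha>0$ and write $\eta_n=\theta_n-\theta_*$. Our main tool is the weight $\lambda^{-\alpha}$, truncated from below at a level $t_n$ that rises with time:
\begin{equation}
\label{eq:weights}
t_n=\Big(\frac{\gamma n}{\alpha}\Big)^\alpha\,,\qquad w_n(\lambda)=\max\Big(\frac1\lambda,\frac{\gamma n}{\alpha}\Big)^\alpha\,,\qquad W_n=w_n(\Sigma)\,.
\end{equation}
In this notation, the process \eqref{eq:M-intro} is
\begin{equation*}
M_n=\langle\eta_n,W_n\eta_n\rangle+\gamma R_\alpha\Vert\eta_n\Vert^2\,,\qquad\text{with}\quad M_0=D\,.
\end{equation*}

Here is the reason for this choice. Along an eigenvector with eigenvalue $\lambda$, the drift of SGD removes $2\gamma\lambda$ times the squared error. One half of this gain pays for the growth of the weight, which is a factor of at most $e^{\gamma\lambda}$ per step. The other half pays for the part of the noise that is weighted by $t_n$. The rest of the noise is weighted by at most $\lambda^{-\alpha}$, which does not grow with time, and the decrease of $\gamma R_\alpha\Vert\eta_n\Vert^2$ pays for it.

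The weight $w_n$ dominates every geometric mean of $t_n$ and $\lambda^{-\alpha}$. Hence $M_n$ also controls the regularity functions of \cite{bbg},
\begin{equation*}
\varphi_n(\beta)=\E\langle\eta_n,\Sigma^{-\beta}\eta_n\rangle\,,\qquad\beta\in\R\,,
\end{equation*}
for all $\beta\in[0,\alpha]$ at once. As $\varphi_n(0)=\E\Vert\eta_n\Vert^2$ and $\varphi_n(-1)=2\E[\cR(\theta_n)]$, the next two results contain the previous two.

\begin{thm}[upper bound, \cite{bbg}]
\label{thm:general-upper}
In the setting of Theorem~\ref{thm:upper}, for every $n\geq1$,
\begin{enumerate}
\item if $0\leq\beta\leq\alpha$, then \quad $\displaystyle\varphi_n(\beta)\leq\Big(\frac{\alpha}{\gamma n}\Big)^{\alpha-\beta}D$\,,
\item if $-1\leq\beta<0$, then \quad $\displaystyle\min_{0\leq k\leq n}\varphi_k(\beta)\leq\alpha^\alpha\Big(\frac{2}{\gamma n}\Big)^{\alpha-\beta}D$\,.
\end{enumerate}
\end{thm}

\begin{thm}[lower bound, \cite{bbg}]
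\label{thm:general-lower}
In the setting of Theorem~\ref{thm:lower}, let $-1\leq\beta\leq\alphahigh$ and $\varepsilon>0$. Then $\varphi_n(\beta)$ is not $O(n^{-(\alphahigh-\beta+\varepsilon)})$.
\end{thm}

\section{Applications}
\label{sec:applications}

The applications of \cite{bbg} to Sobolev interpolation, gossip and Gaussian features use only the statements above, so we do not repeat them. We record instead two consequences of the new proof. They are established in Appendix~\ref{sec:proof-coro} and play no role in the proofs of the theorems.

\subsection{Convergence rate along a trajectory}

The nonlinear recurrence of \cite{bbg} is a relation between expectations. A supermartingale also controls entire trajectories, and does so with no logarithmic loss.

\begin{coro}
\label{coro:uniform}
In the setting of Theorem~\ref{thm:upper}, let $\alpha>0$ and $0<\delta<1$. With probability at least $1-\delta$,
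\begin{equation*}
\Vert\theta_n-\theta_*\Vert^2\leq\frac{C}{\delta\,n^\alpha}\qquad\text{simultaneously for all }n\geq1\,.
\end{equation*}
In particular, $\Vert\theta_n-\theta_*\Vert^2=O(n^{-\alpha})$ almost surely.
\end{coro}

\subsection{Summability of the generalization errors}

If the truncation level rises more slowly, part of the drift is left over. This part bounds a weighted sum of all the risks, with the same constant $C'$ that bounds their minimum in Theorem~\ref{thm:upper}.

\begin{coro}
\label{coro:sum}
In the setting of Theorem~\ref{thm:upper}, let $\alpha>0$. Then
\begin{equation*}
\sum_{n\geq0}(n+1)^\alpha\,\E[\cR(\theta_n)]\leq C'\,.
\end{equation*}
In particular, $\min_{0\leq k\leq n}\E[\cR(\theta_k)]=o(n^{-\alpha-1})$.
\end{coro}

\section{Conclusion and research directions}

Once the weight $\Sigma^{-\alpha}$ is truncated from below at a rising level, the estimate that keeps the error regular also makes it decay at the optimal polynomial rate. We have treated only the noiseless model, and have not revisited the bounds of \cite{bbg} under misspecification. Like the original statement, Theorem~\ref{thm:upper} bounds the risk of the best iterate. Can the last-iterate bounds of \cite{vpf,dd} also be read off an explicit quadratic supermartingale?

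\appendix

\section{Proof of Theorems \ref{thm:upper} and \ref{thm:general-upper}}
\label{sec:proof-upper}

Let $\E_n$ be the conditional expectation given $X_1,\dots,X_n$. If $W$ is a non-negative function of $\Sigma$ and $\langle\eta_n,W\eta_n\rangle<\infty$, then \eqref{eq:sgd} gives
\begin{equation}
\label{eq:step}
\E_n\langle\eta_{n+1},W\eta_{n+1}\rangle=\langle\eta_n,(\Id-2\gamma\Sigma)W\eta_n\rangle+\gamma^2\,\E_n\big[\langle X_{n+1},WX_{n+1}\rangle\langle\eta_n,X_{n+1}\rangle^2\big]\,.
\end{equation}
To see this, expand $\langle\eta_{n+1},e_i\rangle^2$, use $\E_n[\langle\eta_n,X_{n+1}\rangle X_{n+1}]=\Sigma\eta_n$, and sum over $i$ with the weights of $W$. The first series on the right converges absolutely, and the other two have non-negative terms. For $W=\Id$, assumption \eqref{eq:R0} turns \eqref{eq:step} into
\begin{equation}
\label{eq:energy}
\E_n\Vert\eta_{n+1}\Vert^2\leq\Vert\eta_n\Vert^2-\gamma\langle\eta_n,\Sigma\eta_n\rangle\,.
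\end{equation}

\subsection{Properties of the truncated weights}

Here we work under the assumptions of Theorem~\ref{thm:upper} with $\alpha>0$. Then $\theta_*$ and $X$ are orthogonal to $\ker\Sigma$, so only positive eigenvalues matter.

\begin{property}
\label{prop:weights}
For all $n\geq0$ and $\lambda>0$,
\begin{equation*}
t_n\leq w_n(\lambda)\leq t_n+\lambda^{-\alpha}\qquad\text{and}\qquad(1-\gamma\lambda)\,w_{n+1}(\lambda)\leq w_n(\lambda)\,.
\end{equation*}
\end{property}

\begin{proof}
The first claim holds because $w_n(\lambda)=\max(\lambda^{-\alpha},t_n)$. For the second, the number $\max(1/\lambda,\gamma n/\alpha)$ is at least $1/\lambda$, and it increases by at most $\gamma/\alpha$ when $n$ increases by one. Hence $w_{n+1}(\lambda)/w_n(\lambda)\leq(1+\gamma\lambda/\alpha)^\alpha\leq e^{\gamma\lambda}$. Finally, $1-\gamma\lambda\leq e^{-\gamma\lambda}$.
\end{proof}

\begin{property}
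\label{prop:super}
For all $n\geq0$, $\E_n M_{n+1}\leq M_n$. In particular, $\E M_n\leq M_0=D$.
\end{property}

\begin{proof}
By induction, $M_n$ is almost surely finite, and so is $\langle\eta_n,W_{n+1}\eta_n\rangle\leq M_n+t_{n+1}\Vert\eta_n\Vert^2$. Apply \eqref{eq:step} with $W=W_{n+1}$. Since $w_{n+1}(\lambda)\leq t_{n+1}+\lambda^{-\alpha}$, assumptions \eqref{eq:R0} and \ref{ass:feat} bound its last term by
\begin{equation*}
\gamma^2(R_0t_{n+1}+R_\alpha)\langle\eta_n,\Sigma\eta_n\rangle\leq\gamma\langle\eta_n,\Sigma W_{n+1}\eta_n\rangle+\gamma^2R_\alpha\langle\eta_n,\Sigma\eta_n\rangle\,,
\end{equation*}
where we used $\gamma R_0\leq1$ and $t_{n+1}\leq w_{n+1}(\lambda)$. Adding $\gamma R_\alpha$ times \eqref{eq:energy} cancels the term $\gamma^2R_\alpha\langle\eta_n,\Sigma\eta_n\rangle$ and leaves
\begin{equation}
\label{eq:drift}
\E_nM_{n+1}\leq\langle\eta_n,(\Id-\gamma\Sigma)W_{n+1}\eta_n\rangle+\gamma R_\alpha\Vert\eta_n\Vert^2\,.
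\end{equation}
The right-hand side is at most $M_n$, by the second claim of Property~\ref{prop:weights}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

If $\alpha>0$, then $t_n\E\Vert\eta_n\Vert^2\leq\E M_n\leq D$, which is conclusion 1. If $\alpha=0$, then \eqref{eq:energy} already gives $\E\Vert\eta_n\Vert^2\leq\Vert\theta_*\Vert^2\leq C$.

Now let $m=\lceil n/2\rceil$. Taking expectations in \eqref{eq:energy} and summing gives $\gamma\sum_{k=m}^n\varphi_k(-1)\leq\varphi_m(0)$. This sum has at least $n/2$ terms, so some $k\in\{m,\dots,n\}$ satisfies
\begin{equation}
\label{eq:good-k}
\gamma n\,\E[\cR(\theta_k)]=\frac{\gamma n}{2}\varphi_k(-1)\leq\varphi_m(0)\leq\frac{2^\alpha C}{n^\alpha}\,.
\end{equation}
This is conclusion 2. \qed

\subsection{Proof of Theorem \ref{thm:general-upper}}

For $\alpha=0$, conclusion 1 is part of Theorem~\ref{thm:upper}. For $\alpha>0$, it follows from $\E M_n\leq D$ and $w_n(\lambda)\geq(\gamma n/\alpha)^{\alpha-\beta}\lambda^{-\beta}$.

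For conclusion 2, let $s=-\beta\in(0,1]$ and take $k$ as in \eqref{eq:good-k}. By \eqref{eq:energy}, $\varphi_k(0)\leq\varphi_m(0)$. The inequality $x^s\leq1-s+sx$, applied at $x=\gamma n\lambda_i/2$, gives
\begin{equation*}
\Big(\frac{\gamma n}{2}\Big)^s\varphi_k(-s)\leq(1-s)\varphi_k(0)+s\,\frac{\gamma n}{2}\varphi_k(-1)\leq\varphi_m(0)\leq\alpha^\alpha\Big(\frac{2}{\gamma n}\Big)^\alpha D\,.
\end{equation*}
Dividing by $(\gamma n/2)^s$ ends the proof. \qed

\section{Proof of Theorems \ref{thm:lower} and \ref{thm:general-lower}}
\label{sec:proof-lower}

Theorem~\ref{thm:lower} is the case $\beta\in\{0,-1\}$ of Theorem~\ref{thm:general-lower}, which we prove by contraposition. Suppose that $\varphi_n(\beta)=O(n^{-(\alphahigh-\beta+\varepsilon)})$. All the $\eta_n$ are orthogonal to $\ker\Sigma$, so again only positive eigenvalues matter.

Fix $k\in\{0,1\}$. For $n\geq2$, consider the band $B_n=\{i:\frac1{2n}<\gamma\lambda_i\leq\frac1n\}$. By \eqref{eq:sgd}, $\E_k\eta_n=(\Id-\gamma\Sigma)^{n-k}\eta_k$. Jensen's inequality then shows that, for $i\in B_n$,
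\begin{equation*}
\E\langle\eta_n,e_i\rangle^2\geq\Big(1-\frac1n\Big)^{2n}\E\langle\eta_k,e_i\rangle^2\geq\frac1{16}\,\E\langle\eta_k,e_i\rangle^2\,.
\end{equation*}
On the same band, $\lambda_i^{-\alphahigh}\leq(2\gamma n)^{\alphahigh-\beta}\lambda_i^{-\beta}$. Therefore
\begin{equation*}
\sum_{i\in B_n}\lambda_i^{-\alphahigh}\,\E\langle\eta_k,e_i\rangle^2\leq16\,(2\gamma n)^{\alphahigh-\beta}\varphi_n(\beta)=O(n^{-\varepsilon})\,.
\end{equation*}
These bounds are summable over $n=2^j$, $j\geq j_0$, for $j_0$ large enough. The positive eigenvalues outside these bands exceed $2^{-j_0}/\gamma$, so by \eqref{eq:energy} they contribute at most $(2^{j_0}\gamma)^{\alphahigh}\Vert\theta_*\Vert^2$ to $\varphi_k(\alphahigh)$. Hence $\varphi_0(\alphahigh)$ and $\varphi_1(\alphahigh)$ are finite.

It follows that $\eta_0$ and $\eta_1$ lie almost surely in the linear space $\Sigma^{\alphahigh/2}(\cH)$. So do $\theta_*=-\eta_0$ and $\gamma\langle\theta_*,X_1\rangle X_1=\eta_1-\eta_0$. This rules out both conditions (a) and (b). \qed

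\section{Proof of Corollaries \ref{coro:uniform} and \ref{coro:sum}}
\label{sec:proof-coro}

Both results are trivial if $\theta_*=0$, so we assume $D>0$.

Ville's inequality \cite{ville} states that a non-negative supermartingale $(M_n)$ satisfies $\mathbb{P}(\sup_nM_n\geq x)\leq\E[M_0]/x$ for every $x>0$. Taking $x=D/\delta$ and using $M_n\geq t_n\Vert\eta_n\Vert^2$ gives the first claim of Corollary~\ref{coro:uniform}. Letting $\delta\to0$ gives the second.

For Corollary~\ref{coro:sum}, define $\tilde t_n$, $\tilde w_n$ and $\tilde M_n$ by replacing $\gamma n/\alpha$ with $\gamma n/(2\alpha)$ in \eqref{eq:weights}. The first claim of Property~\ref{prop:weights} is unchanged, so \eqref{eq:drift} holds for the new weights. The proof of the second claim now gives $(1-\gamma\lambda/2)\tilde w_{n+1}(\lambda)\leq\tilde w_n(\lambda)$, and hence
\begin{equation*}
(1-\gamma\lambda)\,\tilde w_{n+1}(\lambda)\leq\tilde w_n(\lambda)-\frac{\gamma\lambda}{2}\,\tilde t_{n+1}\,.
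\end{equation*}
Thus $\E_n\tilde M_{n+1}\leq\tilde M_n-\gamma\tilde t_{n+1}\cR(\theta_n)$. Taking expectations and summing, we get $\gamma\sum_{n\geq0}\tilde t_{n+1}\E[\cR(\theta_n)]\leq\tilde M_0=D$, which is the stated bound. Finally, $(n/2)^{\alpha+1}\min_{k\leq n}\E[\cR(\theta_k)]$ is at most $\sum_{k\geq n/2}(k+1)^\alpha\E[\cR(\theta_k)]$, the tail of a convergent series. \qed

\end{document}
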